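\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, fullpage, amsmath}
\usepackage[colorlinks]{hyperref}
\hypersetup{citecolor=blue}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\conv}{\mathrm{conv}}

\begin{document}

\title{A short proof of the Krein-Milman theorem in topological groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the Krein-Milman theorem of Borwein and Giladi directly from the
definitions. An elimination argument on a finite set takes the place of gauges
and separation theorems. The group need not be connected.
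\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Borwein and Giladi developed a theory of convexity in commutative groups
in~\cite{BG16, BG18}. Their version of the Krein-Milman theorem~\cite{KM40}
says that a compact convex subset of a semidivisible, connected, locally convex
group is the closed convex hull of its extreme points~\cite[Theorem~3.1]{BG16}.
(Statement numbers in these two papers refer to the arXiv versions.) We know of
no other proof of this result than theirs, and most of that proof goes into
constructing continuous additive functions. They define rational dilations and
a gauge, and show that the gauge is sublinear, continuous and finite. They then
obtain a strict separation theorem from two interpolation theorems of
Hahn-Banach type, one from~\cite{BG18} and one due to Kaufman~\cite{Kau66}.
Faces arise as sets of maximisers of the separating functions.

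In other settings it is known how to find extreme points without linear
functionals. B\"uhler~\cite{Buh06} maximises convex distance functions in a
metric space; in a group, such functions would first have to be built from
gauges. L\'eger's proof in vector spaces, presented in~\cite[V.7.4]{Con90},
applies real homotheties to a maximal proper relatively open convex subset.
For abstract versions of the theorem, see~\cite{Fan63} and the discussion
in~\cite{Pon14}.

In this note we write the required face down explicitly. Given a compact set
$K$ and an open set $W$, delete from $K$ every convex combination of points of
$K\cup W$ which uses a point of $W$. What remains is a compact face. If nothing
remains, then finitely many points of $K$ suffice for all these combinations,
and they can be eliminated one at a time, so that $K\subseteq\conv(W)$. (See
Section~\ref{sec faces}.) This step replaces the whole separation theory. We
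combine it with the usual application of Zorn's lemma to faces, as in
Kelley~\cite{Kel51}, and finish by a division with remainder. (See
Section~\ref{sec km}.) The plan of working with open sets which contain all the
extreme points is taken from L\'eger's proof.

The resulting proof uses no real-valued function and quotes no result of convex
analysis. It also removes the connectedness assumption. An example, not needed
for the proof, shows that semidivisibility cannot be removed as well.

\subsection{Basic notions}
All groups are commutative, and all topological groups are Hausdorff, as
in~\cite{BG16}. For a subset $A$ of a group $X$ and $n\in\N=\{1,2,\dots\}$, we
write $nA$ for the set of sums of $n$ elements of $A$, and we put $0A=\{0\}$.
The definitions below are those of~\cite{BG16}, with integer weights written as
repeated terms.

\begin{definition}[Means and convex sets]
A point $x\in X$ is a \emph{mean} of the points $x_1,\dots,x_m$, which need not
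be distinct, if $mx=x_1+\dots+x_m$. Here $m\in\N$. A set is \emph{convex} if it
contains every mean of its points. The smallest convex set containing $A$ is
denoted by $\conv(A)$, and its closure by $\overline{\conv}(A)$.
\end{definition}

\begin{definition}[Faces and extreme points]
A subset $F$ of $K\subseteq X$ is a \emph{face} of $K$ if, whenever a point of
$F$ is a mean of $x_1,\dots,x_m\in K$, all the $x_i$ lie in $F$. A point $e$ is
an \emph{extreme point} of $K$ if $\{e\}$ is a face of $K$. We write $\E(K)$
for the set of such points.
\end{definition}

Neither $K$ nor $F$ is required to be convex. It is immediate that an
intersection of faces is a face, that a face of a face of $K$ is a face of $K$,
and that all these notions are invariant under translation.

\begin{definition}[Locally convex and semidivisible groups]
A topological group is \emph{locally convex} if its open convex sets form a
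basis for the topology. A group is \emph{semidivisible} if the map $x\mapsto px$
is onto for some prime $p$.
\end{definition}

\section{Faces and extreme points in topological groups}

\subsection{Faces which avoid an open set}\label{sec faces}

The first proposition is our substitute for separation.

\begin{prop}[Construction of a face]\label{prop face}
Assume that $X$ is a topological group, $K\subseteq X$ is compact and
$W\subseteq X$ is open. If some point of $K$ is not a mean of points of $W$,
then $K$ has a nonempty compact face disjoint from $W$.
\end{prop}

\begin{proof}
For $S\subseteq K$, let $J(S)$ be the set of all $x\in X$ which satisfy a
relation
\begin{align}\label{relation}
nx=w+y_2+\dots+y_n, \qquad n\in\N,\quad w\in W,\quad y_2,\dots,y_n\in W\cup S.
\end{align}
Taking $n=1$ shows that $W\subseteq J(S)$. For fixed $n$ and $y_i$, the
condition $nx-y_2-\dots-y_n\in W$ is open in $x$, so $J(S)$ is open. Hence
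$F=K\setminus J(K)$ is compact and disjoint from $W$.

To see that $F$ is a face, let $mx=x_1+\dots+x_m$ with all $x_i\in K$, and
suppose that $x_1$, say, is not in $F$. Then $nx_1=w+y_2+\dots+y_n$ as
in~\eqref{relation}, with $S=K$, and
\[
nmx=w+y_2+\dots+y_n+nx_2+\dots+nx_m .
\]
The right side is a sum of $nm$ points of $W\cup K$, including $w$. Thus
$x\in J(K)$, and $x\notin F$.

Suppose now that $F=\emptyset$. The open sets $J(S)$, with $S\subseteq K$
finite, then cover $K$, and they increase with $S$. By compactness,
$K\subseteq J(S)$ for some finite $S\subseteq K$. Choose such an $S$ with the
fewest elements. By hypothesis $K\not\subseteq J(\emptyset)$, so we can pick
$s\in S$. Put $T=S\setminus\{s\}$. Take a relation~\eqref{relation} for the
point $s\in J(S)$, and subtract from both sides those $y_i$ which equal $s$.
The term $w$ remains, and so
\[
ks=\sigma, \qquad\text{where $k\ge1$ and $\sigma$ is a sum of $k$ points of
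$W\cup T$.}
\]
Given any $x\in K$, multiply its relation~\eqref{relation} by $k$, and replace
$ky_i$ by $\sigma$ whenever $y_i=s$. This expresses $knx$ as a sum of $kn$
points of $W\cup T$, including a point of $W$. Therefore $K\subseteq J(T)$,
contrary to the choice of $S$.
\end{proof}

\begin{remark}
The last step is Gaussian elimination, in the form used to remove a state from
an absorbing Markov chain. The argument was suggested by R\aa dstr\"om's
cancellation law for sums of convex sets~\cite{Rad52}. \qede
\end{remark}

\subsection{The Krein-Milman theorem}\label{sec km}

Local convexity lets us shrink a face to a point.

\begin{prop}[Open sets containing the extreme points]\label{prop open}
Assume that $X$ is a locally convex group, $K\subseteq X$ is compact, and $W$
is an open set containing $\E(K)$. Then every point of $K$ is a mean of points
of $W$. In particular, $\E(K)\neq\emptyset$ if $K\neq\emptyset$.
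\end{prop}

\begin{proof}
Otherwise, by Proposition~\ref{prop face}, $K$ has nonempty compact faces
disjoint from $W$. By compactness, the intersection of a chain of such faces is
another one, so Zorn's lemma gives a minimal one, $F$. Suppose that $F$
contains two points $a\ne b$, and let $V$ be an open convex set which contains
$a$ but not $b$. Then $b$ is not a mean of points of $V$.
Proposition~\ref{prop face}, applied to $F$ and $V$, gives a nonempty compact
face of $F$, and hence of $K$, which omits $a$. This contradicts minimality.
Thus $F$ consists of one point, which is extreme and lies outside $W$, a
contradiction. For the last assertion, take $W=\emptyset$.
\end{proof}

Semidivisibility is needed only to pass from means of points near $\E(K)$ to
points near $\conv(\E(K))$.

\begin{thm}[Krein-Milman theorem in semidivisible groups]\label{thm km}
Let $C$ be a compact convex subset of a semidivisible, locally convex group
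$X$. Then
\[
C=\overline{\conv}\big(\E(C)\big).
\]
\end{thm}

\begin{proof}
Let $x\mapsto px$ be onto, with $p$ prime, and put $B=\conv(\E(C))$. Clearly
$\overline B\subseteq C$. We may assume that $C\ne\emptyset$ and, by
Proposition~\ref{prop open} and a translation, that $0\in B$. Fix $a\in C$ and
an open convex neighbourhood $U$ of $0$. It suffices to show that $a\in B+U+U$,
because every neighbourhood of $0$ contains a set of the form $U+U$.

First, $a\in lU$ for some $l\in\N$. Indeed, a convex set which contains $0$ and
$nx$, with $n\in\N$, also contains $x$, since $x$ is a mean of $nx,0,\dots,0$.
So if $a_0=a$ and $pa_{j+1}=a_j$ for $j\ge0$, then every $a_j$ lies in $C$.
This sequence has a cluster point, and hence there are $i<j$ with
$(p^{j-i}-1)a_j=a_i-a_j\in U$. It follows that $a_j\in U$ and $a\in p^jU$.

Next, Proposition~\ref{prop open} with $W=B+U$ gives $m\in\N$ such that
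$ma\in mB+mU$. Let $q\ge ml$ be a power of $p$, and write $q=rm+t$ with
$0\le t<m$. Since $0\in B\cap U$,
\[
qa=r(ma)+ta\in (rm)B+(rm)U+(tl)U\subseteq qB+qU+qU .
\]
Write $qa=\beta+\gamma+\delta$ with $\beta\in qB$ and $\gamma,\delta\in qU$,
and choose $b,u\in X$ with $qb=\beta$ and $qu=\gamma$. Then $q(a-b-u)=\delta$.
By convexity, $b\in B$, $u\in U$ and $a-b-u\in U$. Thus $a\in B+U+U$.
\end{proof}

\begin{remark}
It follows that $C$ is also the smallest closed convex set containing $\E(C)$,
so the theorem holds with either meaning of `closed convex hull'. The case of
connected $X$ is~\cite[Theorem~3.1]{BG16}. In that case the claim $a\in lU$ is
immediate, since $\bigcup_{l\in\N} l(U\cap -U)$ is an open subgroup and
therefore equals $X$. \qede
\end{remark}

\subsection{The role of semidivisibility}

By Proposition~\ref{prop open}, extreme points exist without any divisibility.
They may nevertheless fail to generate the set, even in a connected group.

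\begin{example}[Integer-valued integrable functions]\label{ex integer}
Let $X$ be the group of integer-valued elements of $L_1([0,1])$, with the norm
topology. Its open balls are convex, and the path
$t\mapsto x\mathbf 1_{[0,t]}$ joins $0$ to $x$. So $X$ is locally convex and
connected. For $n\in\N$, let $d_n$ be the indicator function of
$(2^{-n},2^{1-n}]$, and put
\[
e_n=2d_n-d_{n+1},\qquad A=\{0\}\cup\{e_n\mid n\in\N\},\qquad
C=A\cup\{d_n\mid n\in\N\}.
\]
Both sequences tend to $0$, so $A$ and $C$ are compact.

Let $x\in X$ be a mean of $x_1,\dots,x_m\in C$. Then $x=\sum_k c_kd_k$ is a
finite sum with integer coefficients, and $\sum_kc_k\le1$. If no $c_k$ is
negative, then $x$ is $0$ or some $d_k$. If $c_k\le-1$, then, since no
coefficient of any $x_i$ is below $-1$, each $x_i$ has $k$th coefficient $-1$.
In this case all the $x_i$, and also $x$, equal $e_{k-1}$. Hence $C$ is convex.
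If the $x_i$ lie in $A$ and are not all zero, let $n$ be the largest index for
which $e_n$ occurs among them. Then $c_{n+1}<0$, and so $x=e_n$. Hence $A$ is
convex too.

Since $2d_n=e_n+d_{n+1}$, no $d_n$ is extreme in $C$. Therefore
$\overline{\conv}(\E(C))\subseteq A\neq C$. \qede
\end{example}

\begin{remark}
In Example~\ref{ex integer}, let $\varphi:X\to\R$ be continuous and additive,
and let $M=\max_A\varphi$. Then $\varphi(d_{n+1})-M\ge2(\varphi(d_n)-M)$ for
all $n$. As $\varphi(d_n)\to0$, we must have $\varphi(d_1)\le M$. So $d_1$
cannot be strictly separated from the closed convex set $A$. The strict
separation theorem~\cite[Theorem~2.3]{BG16}, which the arXiv version states for
all connected locally convex groups, thus needs a further hypothesis. This
objection does not apply to its use in~\cite[Theorem~3.1]{BG16}, where the
group is semidivisible. \qede
\end{remark}

\section{Conclusion}
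The Krein-Milman theorem for groups can be proved independently of separation
theory. Compactness and cancellation produce a face, local convexity reduces it
to an extreme point, and semidivisibility gives the final approximation.

\end{document}
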